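# Q-Learning Market Makers: When Are Prices Loss-free, and When Are They Competitive?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We sharpen the two pricing results of Guarino, Jehiel and Symons-Hicks (2026). For basic Q-learning with learning rate $\theta/\log d$ on day $d$, positive summable exploration, and their initial condition, we find the exact threshold for loss-free pricing. If $\theta$ exceeds an explicit constant, prices are loss-free on almost all days. If $\theta$ is below it, a risky quote survives forever with positive probability. For counterfactual updating by $N\ge2$ algorithms, greedy quotes end within a bounded number of ticks of the competitive price if one algorithm has counterfactual weight above $1/N$. A monopolist reaches such a band with any positive weight. These two results assume comparable, suitably declining learning rates, little exploration, and a fine grid that omits the exact competitive price and on which every quote can attract a trade.

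## 1 Introduction

Which features of a learning algorithm decide the price that it quotes? Guarino, Jehiel and Symons-Hicks (2026), henceforth GJS, give two answers in a Glosten and Milgrom (1985) market. Their Proposition 1 shows that basic Q-learners, with a constant learning rate and no exploration, eventually post only quotes that cannot lose money. Their Proposition 3 states that counterfactual updating leads to the competitive price as the grid becomes continuous. It assumes Robbins–Monro learning rates, no exploration, and a common counterfactual weight $\rho>1/2$. We strengthen both answers.

We first determine how far the loss-free result extends. One inequality, valid against arbitrary rivals, bounds the number of days on which a basic Q-learner holds the best quote at a risky price. The bound is governed by an explicit constant $I$. With positive summable exploration and learning rates $\theta/\log d$, prices are loss-free on almost all days if $\theta>I$, and this fails with positive probability if $\theta<I$. We keep the condition that GJS impose on initial Q-values.

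We then prove a competitive pricing result on finite grids. With $N\geq2$ algorithms that update counterfactually, it suffices that one of them has weight $\rho>1/N$. All greedy quotes then end within an explicit number of ticks of the competitive price, from any initial Q-values. We allow a small permanent exploration rate and learning rates that decline more slowly than Robbins–Monro rates. For a constant rate $\lambda$, we obtain a finite-time bound whose failure probability is exponentially small in $1/\lambda$. GJS anticipate extensions to finite grids, exploration, and small constant rates, but do not prove them.

This result has three restrictions. The algorithms' learning rates must be within a constant factor of each other; the argument in GJS takes them to be equal. Every quote must be able to attract a trade. The grid must be fine and must not contain the exact competitive price. Examples show that the conclusion of GJS's Proposition 3 can fail if some quote attracts no trade, or if the competitive price is on the grid.

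Finally, under the same restrictions, competitive prices do not require competition. With any $\rho>0$, an algorithm that has the market to itself undercuts its own quotes until it is near the competitive price. This matters for the choice of algorithms. On fine grids that stop at the first loss-free quote, adoption of basic Q-learning by all firms is a strict equilibrium.

Our first result belongs to the literature on the maxmin behavior of payoff-based learners (Sarin and Vahid, 1999) and the hot stove effect (Denrell and March, 2001; see also Haupt and Narayanan, 2022). Vostroknutov (2012) shows, for one decision maker, that the evolution of the weights on past payoffs decides between maxmin and expected-payoff choices. Colliard et al. (2025) document the role of noisy payoffs in simulated market making. Our contribution is the critical constant in a market with interacting learners. Exponential martingales are a standard tool for autoregressive passage times (Novikov and Kordzakhia, 2007), and logarithmic thresholds are familiar from simulated annealing (Hajek, 1988).

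Counterfactual feedback is known to restore competition when all prices are updated alike (Asker et al., 2024; Banchio and Mantegazza, 2022; Xu and Zhao, 2026). The rule of GJS updates different prices on different days and with different weights, so those results do not apply. We use the limit-path method of Benaïm (1999) and Benaïm et al. (2005), and the familiar idea of eliminating the least competitive action (see, e.g., Deng et al., 2022). The additional step is to compare that action with many undercutting prices at once.

Sections 2 and 3 set out the market and the basic algorithm, and Section 4 treats loss-free pricing. Sections 5 and 6 treat counterfactual updating. Section 7 considers algorithm choice, and Section 8 concludes.

## 2 The Model

We study asks. Reflecting prices around $(v_L+v_H)/2$ gives the corresponding statements for bids. As in the proofs of GJS, the two sides are treated separately, so the probability of a buy does not depend on the bids.

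### 2.1 The Market

On each day $d$, the asset's value $V^d$ is drawn independently. It equals $v_H$ with probability $\delta\in(0,1)$ and $v_L<v_H$ otherwise, and its mean is $\bar v$. Each of $N$ market makers posts an ask $a_i^d$ from a grid $\mathbf A=\{\alpha_1,\dots,\alpha_J\}$ with tick $\Delta$, where $v_L<\alpha_1<\bar v$ and $\alpha_J\ge v_H$. The *market ask* is $a^d=\min_i a_i^d$.

One trader arrives. With probability $\mu\in(0,1)$ the trader is informed, and then buys if $a^d\le V^d$. Independently of $V^d$, the probability that a noise trader arrives and buys at the ask $a$ is

$$
n(a)=(1-\mu)\frac{\eta}{2}\qquad\text{or}\qquad n(a)=(1-\mu)\frac{(v_H+\xi-a)^+}{v_H-v_L+2\xi}.
$$

These are the inelastic case, with $\eta\in(0,1]$, and the elastic case, with $\xi\ge0$. A buy order goes to one of the $M$ market makers quoting $a^d$, chosen uniformly. The seller earns $a^d-V^d$, and the others earn zero.

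### 2.2 Competitive Pricing

At market ask $a$, the probability of a buy and the total expected profit are

$$
p(a)=n(a)+\mu\delta\,\mathbf 1_{\{a\le v_H\}},\qquad \pi(a)=n(a)(a-\bar v)-\mu\delta(v_H-a)^+. \tag{1}
$$

We have $p(a)\le\bar p\equiv n(v_L)+\mu\delta<1$. When $p(a)>0$, the expected value of the asset given a buy is

$$
c(a)=\bar v+\frac{\mu\delta(v_H-\bar v)}{p(a)}\mathbf 1_{\{a\le v_H\}}.
$$

This function is nondecreasing up to $v_H$. We write $m(a)=a-c(a)$ for the margin, so that $\pi=pm$.

The competitive ask $a^C>\bar v$ is the smallest zero of $\pi$ above $v_L$. Suppose $n(v_H)>0$. Then $\pi$ is concave on $[v_L,v_H]$, negative below $a^C$, and positive at every higher ask with $p(a)>0$. Concavity gives

$$
a-a^C\le L\,\frac{\pi(a)}{\bar p}\quad\text{for }a\in[a^C,v_H],\qquad L\equiv\frac{\bar p\,(v_H-a^C)}{\pi(v_H)}. \tag{2}
$$

In the inelastic case, $L=1$.

## 3 Algorithmic Market Making

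An algorithmic market maker, AMM$_i$, holds a Q-value $q_i^d(\alpha)$ for each ask. With probability $\varepsilon_i^d$, independently of everything else, it explores by drawing an ask uniformly. Otherwise it quotes a *greedy* ask, meaning any ask with maximal Q-value. The exploration probabilities and the learning rates $\lambda_i^d\in(0,1]$ are deterministic. We condition on the initial Q-values.

A basic algorithm, or B-AMM, changes only the Q-value of the ask it quoted. If its realized profit is $Y$, that value moves from $q$ to $q+\lambda_i^d(Y-q)$.

Following GJS, we assume throughout that every B-AMM starts with a nonnegative Q-value at some ask $\alpha\ge v_H$. Such an ask never loses money. Hence a B-AMM's greedy ask always has a nonnegative Q-value.

Every update in this paper averages the old value with a bounded target. We may therefore fix $\bar q>0$ that bounds all Q-values in absolute value.

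## 4 Results for the Baseline Case

For $\alpha<v_H$, let $X_\alpha$ be the daily profit of a market maker who alone quotes the market ask $\alpha$. Let $\Lambda_\alpha(u)=\log E e^{-uX_\alpha}$, and define

$$
I(\alpha)=\int_0^\infty\frac{(-\Lambda_\alpha(u))^+}{u}\,du,\qquad I=\max_{\alpha\in\mathbf A,\ \alpha<v_H}I(\alpha). \tag{3}
$$

The function $-\Lambda_\alpha(u)/u$ is continuous and strictly decreasing. It starts at $\pi(\alpha)$ and eventually becomes negative, because losses are possible. For $0\le q<\pi(\alpha)$, let $u(q)$ be the point at which it equals $q$. For all other $q\ge0$, let $u(q)=0$. Then $u$ is continuous and nonincreasing, and integrating along the other axis gives $I(\alpha)=\int_0^\infty u(q)\,dq$. Moreover,

$$
\Lambda_\alpha(s)+sq<0\ \text{ if }0<s<u(q),\qquad \Lambda_\alpha(s)+sq>0\ \text{ if }s>u(q). \tag{4}
$$

### 4.1 Playing Against Arbitrary Rivals

**Proposition 1.** *Let AMM$_i$ be a B-AMM, and let its rivals choose their asks in any way based on the past. Let $H_i(D)$ count the days $d\le D$ on which $a_i^d=a^d<v_H$. For every $\zeta>0$,*

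$$
E\,H_i(D)\le C\Big(1+\sum_{d\le D}\varepsilon_i^d\Big)\exp\Big(\frac{I+\zeta}{\min_{d\le D}\lambda_i^d}\Big),
$$

*where $C$ does not depend on $D$, the learning rates, the exploration probabilities, or the rivals' behavior.*

*Proof.* Fix $\alpha<v_H$, and put $\lambda_0=\min_{d\le D}\lambda_i^d$. For $q\le\bar q$, define

$$
s(q)=u(q^+)+\zeta/\bar q,\qquad U(q)=\int_q^{\bar q}s(y)\,dy,\qquad W(q)=e^{U(q)/\lambda_0}.
$$

The function $U$ is convex, decreasing and nonnegative, and $U(0)\le I+\zeta$. By (4) and compactness, there is $h>0$ with $\Lambda_\alpha(s(q))+s(q)q\ge h$ on $[0,\bar q]$. Let $h_0=\min\{1,(e^h-1)/N\}$.

Consider a day on which AMM$_i$ does not explore and $a_i^d=a^d=\alpha$. Condition on the past and on that day's choices. Let $q\ge0$ and $q'$ be the old and new Q-values of $\alpha$, and write $s=s(q)$. The profit $Y$ is distributed as $X_\alpha$ with probability $1/M$ and is zero otherwise. Hence

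$$
Ee^{-s(Y-q)}=\Big(1-\frac1M\Big)e^{sq}+\frac1M e^{\Lambda_\alpha(s)+sq}\ge1+h_0.
$$

Convexity gives $U(q')-U(q)\ge-s\lambda_i^d(Y-q)$. Since $\lambda_i^d/\lambda_0\ge1$, Jensen's inequality yields

$$
EW(q')\ge W(q)(1+h_0)^{\lambda_i^d/\lambda_0}\ge W(q)+h_0.
$$

Now let $\overline W=2NW(0)/(\mu\delta)$ and $\widetilde W=\min\{W,\overline W\}$. The truncation can bind only if $q'<0$, which requires the outcome $Y=\alpha-v_H$. This outcome has probability at least $\mu\delta/N$. So if the truncation binds, then $E\widetilde W(q')\ge2W(0)\ge W(q)+1$. In either case, $\widetilde W$ rises by at least $h_0$ in expectation.

On any other day on which AMM$_i$ does not explore, the Q-value of $\alpha$ is either unchanged, or nonnegative and shrinking. Thus $\widetilde W$ does not fall. On a day when AMM$_i$ explores, $\widetilde W$ falls by at most $\overline W$.

Since $0\le\widetilde W\le\overline W$, the expected number of days of the first kind is at most $\overline W(1+\sum_{d\le D}\varepsilon_i^d)/h_0$. Summing over $\alpha$ and adding the exploration days proves the bound. Q. E. D.

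Each experiment can revive a risky ask, but adds at most about $e^{I/\lambda}$ expected days at the best quote. Rivals cannot increase this allowance by sharing the market or by undercutting.

### 4.2 The Loss-free Pricing Result

**Proposition 2.** *Suppose that all market makers are B-AMMs.*

*(a) If $\inf_d\lambda_i^d>0$ and $\sum_d\varepsilon_i^d<\infty$ for every $i$, then, almost surely, all asks are eventually at least $v_H$.*

*(b) Suppose that, for every $i$, $\liminf_d\lambda_i^d\log d\ge\theta$ and $\sum_{d\le D}\varepsilon_i^d=O(D^{1-\gamma})$, where $0<\gamma\le1$ and $\theta\gamma>I$. Then, almost surely, the number of days up to $D$ on which some ask is below $v_H$ is at most $D^{1-\gamma+I/\theta+o(1)}=o(D)$.*

*(c) Suppose that $0<\varepsilon_i^d<1$, $\sum_d\varepsilon_i^d<\infty$, and $\sum_d\lambda_i^d=\infty$ for every $i$. If $\limsup_d\lambda_1^d\log d<I$, then, with positive probability, from some day on AMM$_1$ quotes one fixed ask below $v_H$ and makes every sale.*

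*Proof.* Whenever some ask is below $v_H$, so is the market ask. The number of such days is therefore at most $\sum_iH_i(D)$.

In (a), Proposition 1 bounds its expectation uniformly in $D$. In (b), it bounds the expectation by $D^{1-\gamma+I/\theta+o(1)}$. Markov's inequality and the Borel–Cantelli lemma along $D=2^k$, together with monotonicity in $D$, give the almost sure bound.

For (c), let $\alpha^*$ attain $I$, and let $u$ be its associated function. Choose $\theta<I$ such that $\lambda_1^d\le\theta/\log d$ for large $d$. Choose $\tau\in(0,1)$ and $0<q_-<q_+<\pi(\alpha^*)$ so that

$$
U(q)\equiv\tau\int_q^{q_+}u(y^+)\,dy\qquad\text{satisfies}\qquad U(q_-)>\theta.
$$

Consider the auxiliary process $q^{t+1}=q^t+\lambda_1^t(X^t-q^t)$, where the $X^t$ are independent copies of $X_{\alpha^*}$. By (4), there is $h>0$ with $\Lambda_{\alpha^*}(\tau u(q))+\tau u(q)q\le-h$ on $[q_-,q_+]$. For large $t$ and $q^t$ in that interval, uniform continuity of $u$ gives

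$$
U(q^{t+1})-U(q^t)\le\lambda_1^t\big[h-\tau u(q^t)(X^t-q^t)\big].
$$

Thus $\exp\{(U(q^{t+1})-U(q^t))/\lambda_1^t\}$ has conditional mean at most one. For $t\ge d$ and large $d$, we have $\lambda_1^t\log d/\theta\le1$. Jensen's inequality then shows that $d^{\,U(q^t)/\theta}$, $t\geq d$, is a supermartingale until the process leaves $[q_-,q_+)$.

Start the process at or above $q_+$ on day $d_0$. To fall below $q_-$, it must cross below $q_+$ on some day $d$ and then go below $q_-$ before returning to $q_+$. At the crossing, $U(q^d)=o(1)$. By optional stopping, the probability that this ever happens is at most

$$
\sum_{d>d_0}d^{-(U(q_-)-o(1))/\theta},
$$

which is less than $1/2$ for all large $d_0$.

It remains to reach a suitable starting point. Since $\varepsilon_i^d>0$, every finite sequence of quotes has positive probability. We use the following sequence, in which all AMMs not mentioned quote $\alpha_J$. Each stage is finite because $\sum_d\lambda_i^d=\infty$.

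1. Each rival of AMM$_1$ quotes each ask below $v_H$ in turn, and sells high-value assets until its Q-value is negative.
2. AMM$_1$ quotes each $\alpha\neq\alpha^*$ in turn, with no buy, until its Q-value is below $q_-$.
3. AMM$_1$ sells low-value assets at $\alpha^*$ until its Q-value exceeds $q_+$ and the date is large.

With positive probability, nobody explores again. The rivals then quote at least $v_H$ forever. AMM$_1$ quotes $\alpha^*$, and its Q-value follows the auxiliary process, for as long as that value is at least $q_-$. With conditional probability above $1/2$, this lasts forever. Q. E. D.

Part (a) contains Proposition 1 of GJS and covers the exploration schedule in their baseline simulations. Parts (b) and (c) show that, with positive summable exploration and $\lambda_i^d\sim\theta/\log d$, the threshold is exactly $\theta=I$.

## 5 Counterfactual Updating

A counterfactual algorithm, or CF-AMM, updates its own quote as a B-AMM does. It moves the Q-value $q$ of any other ask $\alpha$ to $q+\lambda_i^d\rho_i(y-q)$, where $\rho_i\in(0,1]$. With market ask $a$, the targets $y$ are those of GJS (Section 7):

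1. If $\alpha<a$, the target is $\alpha-V^d$ after a buy. Without a buy, there is no update.
2. If $\alpha=a$, the target is zero without a buy. After a buy, it is the point nearest to $q$ in the segment between $(a-V^d)/N$ and $(a-V^d)/2$.
3. If $\alpha>a$, the target is zero, except that there is no update when AMM$_i$ itself sells.

Given the profile $\mathbf a$ of quotes, the expected change in $q$ is $\lambda_i^dF_{i,\alpha}(\mathbf a,q)$, where

$$
F_{i,\alpha}(\mathbf a,q)=
\begin{cases}
\rho_i\,p(a)\,(\alpha-c(a)-q) & \text{if }\alpha<a,\\
\pi(a)/M-q & \text{if }\alpha=a=a_i,\\
\rho_i\,G_a(q) & \text{if }\alpha=a<a_i,\\
-q & \text{if }\alpha=a_i>a,\\
-\rho_i\,(1-\phi_i\,p(a))\,q & \text{if }\alpha>a,\ \alpha\ne a_i.
\end{cases} \tag{5}
$$

Here $\phi_i=\mathbf 1_{\{a_i=a\}}/M$, and $G_a(q)$ is the expected value of $y-q$ under rule 2. Projection onto a segment is nondecreasing and 1-Lipschitz. Hence $G_a$ has slope between $-1$ and $-(1-p(a))$. Also, $G_a(0)=\pi(a)/N$.

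The first line of (5) differs from equation (36) of GJS. There, $\rho$ multiplies only the payoff, and a day without a buy counts as a zero payoff. Under the stated updating rules, $\rho$ scales the whole update and such a day is skipped. An undercutting price is thus valued *per trade*, whereas the quoted price is valued *per day*. We work with (5).

## 6 Results for Counterfactual Updating

We consider two configurations. In the first, all $N\ge2$ market makers are CF-AMMs. In the second, AMM$_1$ is the only CF-AMM and is *unchallenged*. This means that there is a grid ask $R>a^C$ such that, almost surely, on all but finitely many days,

$$
a^d=\min\{a_1^d,R\},\quad\text{and no rival quotes }a^d\text{ when }a^d<R. \tag{6}
$$

A monopolist is unchallenged, with $R=\alpha_J$. So is an AMM facing a rival with a fixed ask $R>a^C$.

Through Section 6.3 we maintain two assumptions.

**(A1)** $a^C\notin\mathbf A$, and $\alpha_J\le\bar\alpha$ for a fixed $\bar\alpha>v_H$ with $n(\bar\alpha)>0$.

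**(A2)** The learning rates of all CF-AMMs are within a fixed factor $\Gamma$ of $\lambda^d\equiv\lambda_1^d$.

Our almost sure results use the condition

$$
\sum_d\lambda^d=\infty,\qquad\sum_de^{-\sigma/\lambda^d}<\infty\quad\text{for every }\sigma>0. \tag{7}
$$

It holds for Robbins–Monro rates, and for all nonsummable rates with $\lambda^d\log d\to0$.

### 6.1 The Continuous-time Approximation

A *mean path* consists of Lipschitz functions $q_i(t,\alpha)$, defined for $t\le0$ and bounded by $\bar q$, and measurable weights $\nu_i(t,\mathbf a)$ on profiles, for each CF-AMM. For almost every $t$, we require the following.

- The weights $\nu_1(t,\cdot)$ form a probability vector, and $\nu_1/\Gamma\le\nu_i\le\Gamma\nu_1$.
- In every profile of positive weight, each CF-AMM's ask maximizes its $q_i(t,\cdot)$. In the second configuration, the profile also satisfies (6).
- $\dot q_i(t,\alpha)=\sum_{\mathbf a}\nu_i(t,\mathbf a)F_{i,\alpha}(\mathbf a,q_i(t,\alpha))$.

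Every sequence of mean paths has a subsequence converging to a mean path, locally uniformly in $q$ and weak-* in $\nu$. The subsequence comes from the Arzelà–Ascoli and Banach–Alaoglu theorems. The equation passes to the limit in integral form. An ask that is not greedy in the limit at $t$ is not greedy near $t$ for late terms of the sequence, so the second requirement is preserved.

To connect mean paths with the algorithm, write

$$
q_i^{d+1}(\alpha)-q_i^d(\alpha)=\lambda_i^dF_{i,\alpha}+\lambda^de_i^d(\alpha).
$$

For each pair $\beta<\alpha$, let $\chi^d_{\beta\alpha}=1$ if $q_1^d(\beta)>q_1^d(\alpha)$, or if these values are equal and $a_1^d=\beta$. Otherwise let $\chi^d_{\beta\alpha}=0$. The *noise terms* are the $e_i^d(\alpha)$ and the $\chi_{\beta\alpha}^d(e_1^d(\beta)-e_1^d(\alpha))$. They form finitely many bounded martingale difference sequences.

A run of consecutive days is *$\zeta$-regular* if:

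- its rates $\lambda^d$ are at most $\zeta$ and have a sum in $[1/\zeta,1/\zeta+1]$;
- the days on which some CF-AMM explores contribute at most $\zeta$ to that sum;
- all $\lambda^d$-weighted partial sums of noise terms are at most $\zeta$ in absolute value;
- in the second configuration, (6) holds throughout.

Give day $d$ the duration $\lambda^d$, place the end of the run at time zero, and interpolate the Q-values linearly. Let $\nu_i$ put weight $\lambda_i^d/\lambda^d$ on that day's profile. By the compactness argument above, any sequence of $\zeta$-regular runs with $\zeta\to0$ has a subsequence converging to a mean path. We call these mean paths *limit paths*.

**Lemma 1.** *Suppose that, on every limit path, all greedy asks at time zero belong to a set $\mathcal S$. Then there are $\bar\varepsilon,C,\sigma>0$ with the following properties.*

*(a) If (7) holds and the CF-AMMs eventually have $\varepsilon_i^d\le\bar\varepsilon$, then, almost surely, their greedy asks eventually belong to $\mathcal S$.*

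*(b) In the first configuration, if $\lambda^d=\lambda$ and all $\varepsilon_i^d\le\bar\varepsilon$, then on each day $d\ge C/\lambda$ the probability of a greedy ask outside $\mathcal S$ is at most $Ce^{-\sigma/\lambda}$.*

*Proof.* There is $\zeta>0$ such that all greedy asks belong to $\mathcal S$ after every $\zeta$-regular run. Otherwise a sequence of exceptions would give a limit path violating the hypothesis. Choose $\bar\varepsilon$ with $N\bar\varepsilon(1/\zeta+1)\le\zeta/2$. Add to the noise terms the indicator that some CF-AMM explores, minus its probability.

Divide the days into consecutive blocks whose rates have a sum in $[1,2]$. A run of the required length meets at most $k=\lceil1/\zeta\rceil+3$ blocks. If $\lambda^*$ is the largest rate in a block, its squared rates sum to at most $2\lambda^*$. By the maximal Azuma–Hoeffding inequality, some weighted partial noise sum in the block exceeds $\zeta/(4k)$ in absolute value with probability at most $C'e^{-\sigma/\lambda^*}$, for constants $C',\sigma>0$.

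A run that meets no such block satisfies the noise and exploration requirements. Part (a) follows from (7) and the Borel–Cantelli lemma. Part (b) follows from a union bound when $\lambda\le\zeta$, and by enlarging $C$ otherwise. Q. E. D.

We repeatedly use the following consequence of variation of constants. Let $y$ be bounded and Lipschitz on $(-\infty,t]$, let $f$ be bounded, and let $k$ lie between two positive constants. Then

$$
\dot y\ge f-ky\ \text{ a.e.}\quad\Longrightarrow\quad y(t)\ge\int_{-\infty}^te^{-\int_s^tk}f(s)\,ds. \tag{8}
$$

Let $\nu_a(t)$ denote the total $\nu_1$-weight of profiles with market ask $a$. We say that $a$ is *active before $t$* if $\int_{-\infty}^t\nu_a>0$.

**Lemma 2.** *The following hold on every mean path and for every CF-AMM$_i$.*

*(a) If $\alpha\ge c(a)$ for every $a\ge\alpha$ active before $t$, then $q_i(t,\alpha)\ge0$. The inequality is strict if $\alpha>c(a)$ for one such $a$. The same holds with the comparisons to $c(a)$ and to zero reversed.*

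*(b) There is $\ell>0$ such that $\max_\alpha q_i(t,\alpha)\ge\ell$ for all $t$.*

*(c) Let $T$ be the highest ask that is greedy for some CF-AMM at some $t\le0$. Then $T>a^C$, and $T$ is active before every $t$. There is $t_0<0$ such that $\int_{t_0}^0\nu_T>0$ and $q_i(t,T)\ge\ell$ for all $t\le t_0$.*

*(d) If $T\le v_H$, no ask below $a^C$ is ever greedy.*

*Proof.* (a) By (A1), each function in (5) has slope between $-1$ and a negative constant. Its value at $q=0$ has the sign of $\alpha-c(a)$ if $\alpha\le a$, and is zero if $\alpha>a$. Apply (8) to $q_i$ or to $-q_i$.

(b) Let $a$ be the highest ask active before zero, and suppose that $a<a^C$. For almost every $t$ with $\nu_a(t)>0$, the ask $a$ is active before $t$. Part (a) then gives $q_i(t,a)<0\le q_i(t,\alpha_J)$ for every CF-AMM. This is impossible, since in both configurations a market ask below $a^C$ is quoted by a CF-AMM.

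Hence $a>a^C$, and (a) gives $q_i(0,a)>0$. The set of mean paths is sequentially compact, so $\max_\alpha q_i(0,\alpha)$ has a positive lower bound $\ell$ over all of them. Shifting the time origin gives the bound at every $t$.

(c) The market ask never exceeds $T$. Write $x_i=q_i(\cdot,T)$. While $x_i<\ell$, AMM$_i$ quotes below $T$, so the market ask is below $T$ and $x_i$ moves towards zero. Thus $x_i(s)<\ell$ implies that $x_i<\ell$ and $\nu_T=0$ from $s$ on.

If $T$ were not active before some $s$, part (a) would give $x_i=0$ up to $s$ for all $i$. Then $T$ would never be greedy, contrary to its definition. So $T$ is active before every $s$, and $T>a^C$ by the proof of (b). Take any $t_0$ with $\int_{t_0}^0\nu_T>0$. The preceding paragraph rules out $x_i(s)<\ell$ for $s\le t_0$.

(d) If $\alpha<a^C$ and $\alpha\le a\le v_H$, then $\alpha<c(\alpha)\le c(a)$. By (a), $q_i(t,\alpha)\le0<\ell$. Q. E. D.

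### 6.2 The Competitive Pricing Result

**Proposition 3.** *Suppose that all $N\ge2$ market makers are CF-AMMs, with arbitrary initial Q-values, and that (A1) and (A2) hold. Let $\rho=\max_i\rho_i$, assume that $\kappa\equiv N\rho>1$, and define*

$$
K=\frac{\kappa}{\kappa-1}\left(1+\frac{2(1-\rho)}{\rho(1-\bar p)(\kappa-1)}\right),\qquad\mathcal S=(a^C,\ a^C+LK\Delta].
$$

*For every sufficiently small $\Delta$, there are $\bar\varepsilon,C,\sigma>0$ with the following properties.*

*(a) If (7) holds and eventually all $\varepsilon_i^d\le\bar\varepsilon$, then, almost surely, every AMM's greedy asks eventually belong to $\mathcal S$.*

*(b) If $\lambda^d=\lambda$ and all $\varepsilon_i^d\le\bar\varepsilon$, then on each day $d\ge C/\lambda$ all greedy asks belong to $\mathcal S$ with probability at least $1-Ce^{-\sigma/\lambda}$.*

The constants $\bar\varepsilon,C,\sigma$ may depend on the market, the grid, the weights $\rho_i$, $\Gamma$, and $\bar q$.

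*Proof.* By Lemma 1, it suffices to show that greedy asks belong to $\mathcal S$ on every mean path. Fix one. We may assume $\rho_1=\rho$: relabel the AMMs and change time so that this AMM's weights sum to one, which at most replaces $\Gamma$ by $\Gamma^2$.

Take $T$ and $t_0$ from Lemma 2, and work on $(-\infty,t_0]$. Write $x=q_1(\cdot,T)$. Nobody quotes above $T$, so whenever $T$ is the market ask, all $N$ AMMs quote it. By (5), (8) and Lemma 2,

$$
\ell\le x\le\pi(T)/N.
$$

*Step 1: there cannot be many attractive undercutting prices.* For $\beta<T$, put

$$
g_\beta=\kappa\,\frac{\beta-c(T)}{m(T)}-1.
$$

Let $\mathcal B$ be any set of grid asks $\beta<T$ such that

$$
g_\beta>0,\qquad\beta-c(a)>\pi(T)/N\quad\text{for all grid asks }a\in[\beta,T]. \tag{9}
$$

We claim that

$$
S\equiv\sum_{\beta\in\mathcal B}g_\beta\le\frac{1-\rho}{\rho(1-\bar p)}. \tag{10}
$$

Take $\zeta>0$ so small that (9) holds with $(1+\zeta)\pi(T)/N$ in place of $\pi(T)/N$. Fix $\beta\in\mathcal B$, and write $q=q_1(\cdot,\beta)$ and $r_\beta=q/x$. Lemma 2(a) gives $q\ge0$.

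The quantity $x\dot r_\beta$ is the $\nu_1$-average of $\Phi=F_{1,\beta}-r_\beta F_{1,T}$. Suppose $r_\beta<1+\zeta$, so that $q\le\beta-c(a)$ for all grid asks $a\in[\beta,T]$. A profile of positive weight falls into one of five cases.

1. If $a=T$, then $T$ is greedy and $r_\beta\le1$. Hence
$$\Phi=(1+g_\beta-r_\beta)\frac{\pi(T)}N+(1-\rho p(T))q\ge g_\beta\frac{\pi(T)}N.$$
2. If $\beta<a<T$, then $F_{1,\beta}\ge0\ge F_{1,T}$. Hence $\Phi\ge0$.
3. If $a=\beta<a_1$, then $F_{1,\beta}\ge-\rho q$ and $F_{1,T}\le-\rho x$. Hence $\Phi\ge0$.
4. If $a=\beta=a_1$, then
$$\Phi=\frac{p(\beta)}M\big(m(\beta)-\rho q\big)-(1-\rho)q\ge-(1-\rho)q.$$
5. If $a<\beta$, then $\Phi=-(1-\rho)q$ when $a_1=\beta$, $\Phi=(1-\rho)q$ when $a_1=T$, and $\Phi=0$ otherwise.

Let $f_\beta(t)$ be the weight of profiles with $a_1=\beta$, and let $\psi=\nu_T\pi(T)/(Nx)$. The five cases give, almost everywhere,

$$
\frac d{dt}\min\{r_\beta,1+\zeta\}\ge g_\beta\psi-(1-\rho)(1+\zeta)f_\beta.
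$$

This also holds where $r_\beta\ge1+\zeta$, because there the left side and $\nu_T$ vanish almost everywhere. From (5), we also have

$$
\frac d{dt}\log x\le\psi-\nu_T-\rho(1-\bar p)(1-\nu_T)\le\psi-\rho(1-\bar p).
$$

Since $\sum_\beta f_\beta\le1$, it follows that

$$
\frac d{dt}\Big[\sum_{\beta\in\mathcal B}\min\{r_\beta,1+\zeta\}-S\log x\Big]\ge S\rho(1-\bar p)-(1-\rho)(1+\zeta).
$$

The bracket is bounded on an infinite interval, so the constant on the right cannot be positive. Letting $\zeta\to0$ proves (10).

*Step 2: $T\le v_H$ when $\Delta$ is small.* Let $m_H=m(v_H)>0$ and $\omega=m_H(\kappa-1)/(4\kappa)$. Suppose $T>v_H$, so that $m(T)=T-\bar v\ge m_H$. Let $\mathcal B$ consist of the $\lfloor\omega/\Delta\rfloor$ grid asks in $[T-\omega,T)$. Each has $g_\beta\ge3(\kappa-1)/4$.

We check the second condition in (9). If $a>v_H$, then
$$\beta-c(a)\ge 3m(T)/4>\pi(T)/N.$$
If $\beta\le a\le v_H$, then $T\le v_H+\omega$, so $\pi(T)\le\pi(v_H)+\omega\le5m_H/4$. Hence
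$$\beta-c(a)\ge m_H-\omega\ge3m_H/4>\pi(T)/N.$$
Thus $S\ge\frac34(\kappa-1)\lfloor\omega/\Delta\rfloor$. This contradicts (10) for $\Delta$ below a bound that does not depend on the path.

*Step 3: the number of ticks.* Let $\mathcal B$ now contain every $\beta=T-j\Delta$, $j\geq1$, with $g_\beta>0$. These points exceed $c(T)>\alpha_1$, so they are on the grid. They satisfy (9), because $c$ is nondecreasing up to $v_H$ and
$$\beta-c(a)\ge\beta-c(T)>m(T)/\kappa\ge\pi(T)/N.$$
With $j_0=(\kappa-1)m(T)/(\kappa\Delta)$,

$$
S=\frac{\kappa-1}{j_0}\sum_{j\ge1}(j_0-j)^+\ge\frac{(\kappa-1)(j_0-1)}2.
$$

Combining this with (10) gives $m(T)\le K\Delta$, and hence $\pi(T)\le\bar pK\Delta$. By (2), $T\le a^C+LK\Delta$. Lemma 2(d) supplies the lower end of $\mathcal S$. Q. E. D.

When $N\rho>1$, days at the highest price raise the Q-values of nearby undercutting prices relative to its own. An undercutting price can lose this advantage only on days when the algorithm quotes it. Only one price is quoted each day, so many such prices cannot all be held back.

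For $\rho=1$ and inelastic noise traders, the band is $(a^C,a^C+N\Delta/(N-1)]$. On a fine grid that omits $a^C$, it contains exactly the symmetric pure Nash equilibrium asks of the one-day game.

### 6.3 Pricing Without a Competitor

**Proposition 4.** *Suppose that AMM$_1$ is an unchallenged CF-AMM, with any weight $\rho\in(0,1]$ and any initial Q-values, and that (A1) and (7) hold. Let $K_1=1/(\rho(1-\bar p))$. For every sufficiently small $\Delta$, there is $\bar\varepsilon>0$ such that, if eventually $\varepsilon_1^d\le\bar\varepsilon$, then, almost surely, its greedy asks eventually belong to $(a^C,a^C+LK_1\Delta]$.*

*Proof.* Fix a limit path, and take $T$ and $t_0$ from Lemma 2. Since $T$ is active, $T\le R$. The market ask is therefore AMM$_1$'s own quote. Drop the subscript 1, and write $x=q(\cdot,T)$, so that $0<x\le\pi(T)$.

It suffices to prove

$$
\pi(T)\le\bar pK_1\Delta. \tag{11}
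$$

Indeed, $\pi\ge n(\bar\alpha)(v_H-\bar v)$ on $[v_H,\bar\alpha]$, so (11) forces $T<v_H$ for small $\Delta$. The result then follows from (2), Lemma 2(d), and Lemma 1.

Suppose that (11) fails. Define

$$
b_\alpha=\rho(1-p(\alpha)),\qquad k_\beta=\sum_{\alpha<\beta}\nu_\alpha b_\alpha,\qquad z_\beta=q(\cdot,\beta)-x.
$$

For $\beta<T$, on any interval during which the asks strictly between $\beta$ and $T$ have zero weight,

$$
\frac d{dt}z_\beta^+\ge\nu_\beta\big[\pi(\beta)-q(\cdot,\beta)+b_\beta x\big]-k_\beta z_\beta^+. \tag{12}
$$

To see this, return to the discrete process. Convexity gives
$$(z_\beta^{d+1})^+-(z_\beta^d)^+\ge\chi_{\beta T}^d\,(z_\beta^{d+1}-z_\beta^d).$$
On a day when $T$ is quoted greedily, $\chi^d_{\beta T}=0$. When $\beta$ is quoted greedily, $\chi^d_{\beta T}=1$ and the drift of $z_\beta$ is the bracket in (12). When $\alpha<\beta$ is quoted, the drift multiplied by $\chi^d_{\beta T}$ is $-b_\alpha z_\beta^+$. The noise and all remaining days make no contribution in the limit. Summing over days proves (12).

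*Step 1: the ask $T^-=T-\Delta$ has zero weight before $t_0$.* By (1) and the failure of (11),

$$
\pi(T^-)\ge\pi(T)-\bar p\Delta>(1-b_{T^-})\pi(T).
$$

Let $r=z_{T^-}^+/x$. Where $\nu_T>0$ we have $r=0$, and where $\nu_{T^-}>0$ we have $q(\cdot,T^-)=(1+r)x$. Thus (5) and (12) give

$$
\dot r\ge\frac{\nu_{T^-}}x\big[\pi(T^-)-(1-b_{T^-})(1+r)x\big].
$$

Since $x\le\pi(T)$, there is $r_0>0$ such that the bracket is positive whenever $r\le r_0$. So once $r$ is positive, it stays positive, and $T$ has no further weight. As $\int_{t_0}^0\nu_T>0$, we must have $r=0$ on $(-\infty,t_0]$. On that interval, therefore, $y\equiv q(\cdot,T^-)\le x$ and $\nu_{T^-}=0$ almost everywhere.

*Step 2: no lower ask is active before $t_0$.* Suppose otherwise, and let $\beta<T^-$ be the highest one. Put $w=q(\cdot,\beta)-z_\beta^+=\min\{q(\cdot,\beta),x\}$. We have $w=q(\cdot,\beta)$ where $\nu_T>0$, and $w=x$ where $\nu_\beta>0$. On $(-\infty,t_0]$, (5) and (12) give

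$$
\begin{aligned}
\dot w&\le\nu_T\rho p(T)\big(\beta-c(T)-w\big)-(\nu_\beta b_\beta+k_\beta)w,\\
\dot y&=\nu_T\rho p(T)\big(T^--c(T)-y\big)-(\nu_\beta b_\beta+k_\beta)y.
\end{aligned}
$$

Apply (8) to $y-w$, with $f=\nu_T\rho p(T)(T^--\beta)$. Since $T$ is active before every $t$, we obtain $w<y\le x$ throughout. Then $q(\cdot,\beta)<x$, so $\beta$ is never greedy before $t_0$. This is a contradiction.

*Step 3: conclusion.* We now have $\nu_T=1$ almost everywhere before $t_0$. By (5) and boundedness, $y=m(T)-\Delta$ there. Hence
$$m(T)-\Delta\le x\le\pi(T)\le\bar p\,m(T).$$
This gives $\pi(T)\le\bar p\Delta/(1-\bar p)$, contradicting the failure of (11). Q. E. D.

The algorithm compares a daily profit at its own quote with a per-trade profit one tick lower. The lower price looks better until the margin is of the order of a tick. Proposition 4 of GJS states that, for $\rho>1/2$, a CF-AMM undercuts a fixed-price rival. Under our assumptions, this holds for every $\rho>0$, and the undercutting continues almost to $a^C$.

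### 6.4 The Role of the Assumptions

Neither part of (A1) can be dropped. The following examples have no exploration, satisfy the hypotheses stated in Proposition 3 of GJS, and work on arbitrarily fine grids.

*An ask that attracts no trade.* Let noise traders be elastic, with $\alpha_J>v_H+\xi$. Let every AMM start with Q-value zero at $\alpha_J$ and negative values elsewhere. Everyone quotes $\alpha_J$, nobody buys, and no Q-value ever changes.

*A grid that contains $a^C$.* Take inelastic noise traders, $N=2$, and $\lambda_i^d=1/(4d)$. Both AMMs start with zero at $\alpha_J$. AMM$_1$ starts with $Z>0$ at $a^C$, and all other values are $-Z$. While these signs persist, AMM$_1$ quotes $a^C$ and AMM$_2$ quotes $\alpha_J$.

Consider the process with the quotes held at this profile. Values above $a^C$ keep their signs. Every other value follows $q'=(1-\lambda^dw^d)q+\lambda^dw^dy^d$, with $w^d\in[0,1]$. Given the past and $w^d>0$, the target $y^d$ has mean zero at $a^C$ and negative mean below $a^C$.

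Divide by $\prod_{s\le d}(1-\lambda^sw^s)$, which is at least a constant times $d^{-1/4}$. The result is the initial value plus a martingale with increments $O(d^{-3/4})$, plus a nonpositive term for asks below $a^C$. These martingales are bounded in $L^2$, uniformly in $Z$. By Doob's inequality, for large $Z$ no sign ever changes with probability at least $1/2$. On that event, AMM$_2$ quotes $\alpha_J$ forever.

## 7 Choosing an Algorithm

GJS let firms choose between a B-AMM and a CF-AMM. Whether adoption of B-AMMs by all firms is an equilibrium depends on the profit of a single deviator, which they estimate by simulation. We can bound it when $\alpha_J$ is the only loss-free ask. Payoffs are long-run average profits.

**Proposition 5.** *Suppose that (A1) holds, $\alpha_{J-1}<v_H\le\alpha_J$, and exploration is summable. Let B-AMMs have constant learning rates, and let CF-AMMs have rates satisfying (7) and any fixed weight $\rho\in(0,1]$. For every $N\ge2$ and all sufficiently small $\Delta$, adoption of B-AMMs by all firms is a strict equilibrium.*

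*Proof.* If all firms use B-AMMs, they eventually quote $\alpha_J$, by Proposition 2(a). Each earns $\pi(\alpha_J)/N\ge n(\bar\alpha)(v_H-\bar v)/N$.

Suppose one firm deviates. By Proposition 1, the B-AMMs hold a market ask below $v_H$ on only finitely many days. The deviator is therefore unchallenged, with $R=\alpha_J$. By Proposition 4, its conditional expected daily profit is eventually at most $\bar pLK_1\Delta$. The strong law for bounded martingale differences gives the same bound on its long-run average. For small $\Delta$, this is below its original payoff. Q. E. D.

The deviator wins all the order flow, but its own undercutting removes nearly all of its margin. This is an asymptotic statement about a particular class of grids. It does not contradict the finite-horizon simulations of GJS, which use a wider grid.

## 8 Discussion and Conclusions

For basic Q-learning with positive summable exploration, loss-free pricing on almost all days extends down to the learning rate $I/\log d$, and the constant cannot be improved. Under (A1) and (A2), counterfactual updating yields nearly competitive prices on fine grids when $N\rho>1$, or when a single algorithm is unchallenged. The latter case shows that narrow spreads need not reflect rivalry between algorithms.

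Our constants for counterfactual updating are conservative. For the inelastic simulation in GJS, with $N=2$ and $\rho=0.6$, we obtain $K=86$, which is uninformative at their tick size. The constants $\bar\varepsilon$, $C$ and $\sigma$ come from compactness and are not explicit.

Several cases remain open. We do not know whether Proposition 3 extends to $N\ge2$ with $N\rho\le1$, or to learning rates with unbounded ratios. For basic Q-learning, we have not settled the boundary case $\theta=I$, or whether the condition $\theta\gamma>I$ is sharp under nonsummable exploration.
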